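\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\def\mb{\mathbf}
\def\mc{\mathcal}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Persistent Slope in Distributed First-Order Methods:
Exact Learning over Log-Scale Quantized and Switching Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient tracking lets a network minimize a strongly convex average of private, possibly non-convex, costs. This paper determines which monotone link nonlinearities the continuous-time method tolerates over switching weight-balanced digraphs. A sector bound, proposed for this purpose in earlier work, is neither sufficient nor necessary. With common weights for states and trackers, uniform exponential convergence to the optimizer holds for small step-sizes if and only if every cut of the network carries a \emph{persistent slope}. The links may be discontinuous, and the graph may be disconnected at every instant. As a result, a memoryless log-scale quantizer of any coarseness gives exact convergence once its grid is swept by a common periodic gain. For a fixed grid of level $\rho$, we find the worst-case optimality gap up to absolute constants: (i) it is $\kappa\rho|x^*|$ in continuous time, with no network factor, and (ii) it is $\kappa\rho\sqrt{\chi}\,|x^*|$ in discrete time, however short the sampling period. Here $\rho$ is small, $x^*$ is the optimizer, and $\kappa$ and $\chi$ are the condition numbers of the cost and the network.
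\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
Two nodes whose values fall in the same quantization cell cannot see that they disagree. Training can therefore stop at a wrong model, and an ill-conditioned cost magnifies the error. Our bounds say how fine a fixed logarithmic quantizer must be for a target accuracy. If the nodes share a clock, they can instead scale their messages by a common periodic gain. This needs no stored copies of neighbours' data. It removes the error in continuous time, and a randomized version makes the error vanish with the sampling period.
\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{odes} that learn from distributed data exchange quantized messages over links that appear and disappear. In this setting a memoryless quantizer is attractive, since a new neighbour can use a message without having heard the earlier ones. Log-scale quantizers are a natural choice because their error is proportional to the transmitted value.

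Gradient tracking over ideal time-varying links is well studied \cite{next,diging}; see \cite{alg,song} for recent analyses. Under quantization, exact linear convergence is proved in \cite{kaji,xiong,mich,xu,liao}. These methods use a fixed graph and encode differences from reference values that the sender and its receivers maintain together. The closest work to ours is by Doostmohammadian, Qureshi, Khalesi, Rabiee, and Khan \cite{src}, whose link model is also used in \cite{dp,dr}. There, states and trackers pass through a memoryless sector-bound map, and the network is switching, weight-balanced, and connected at all times. Theorem~2 of \cite{src} asserts exact convergence for every such map, including the log-scale quantizer, when the step-size is below $|\operatorname{Re}\lambda_2|/(L\overline{\mc K})$. Here $\lambda_2$ is the second Laplacian eigenvalue, $L$ the smoothness constant, and $\overline{\mc K}$ the upper sector bound. Section~\ref{sec_ex} shows that both the exactness claim and the step-size range fail. It thus remains to decide which links permit exact convergence. Uniformly connected networks and the gap of the discretized method are also left open in \cite{src}.

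We make three contributions. (i) We give a necessary and sufficient condition, joint in the network and the monotone link map, for uniform exponential convergence to the optimizer (Theorems~\ref{thm_main} and~\ref{thm_conv}). The step-size bound is explicit, and no sector bound, continuity, or all-time connectivity is required. (ii) We show that log-scale and uniform quantizers of any level meet this condition when their grids are swept (Corollary~\ref{cor_q}). To our knowledge, this is the first proof of exact exponential convergence of gradient tracking with memoryless quantizers of fixed resolution over switching digraphs. (iii) For the fixed quantizer of \cite{src}, we bound the optimality gap in continuous and discrete time (Theorem~\ref{thm_gap}) and give matching examples.

Several tools come from earlier work. Smoothing a nonlinearity by a dither is classical \cite{zames}, and random dither is used for averaging in \cite{aysal}. Stalling of quantized consensus is studied in \cite{frasca,cera}, and we adopt the solution concept of \cite{cera}. A lower slope bound for nonlinear consensus appears in \cite{liu}. Our Lemma~\ref{lem_sort} adapts the sorted sums of \cite{ht} and the argument on consecutive gaps of \cite{noot}, both developed for linear averaging, to discontinuous links with inputs.

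Section~\ref{sec_prob} sets up the problem. Section~\ref{sec_alg} contains the algorithm and the proofs, Section~\ref{sec_ex} the lower bounds, and Section~\ref{sec_con} the conclusions.

\section{Assumptions, Notation, and Problem Statement}\label{sec_prob}
A network of $n\ge2$ nodes solves
\begin{equation}
\min_{x\in\mathbb R^p}F(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where only node $i$ knows $f_i$. States are exchanged with weights $A(t)=[a_{ij}(t)]$ and trackers with weights $B(t)=[b_{ij}(t)]$. Each transmitted entry passes through a link map $h(t,\cdot):\mathbb R\to\mathbb R$.

\begin{ass}\label{ass_wb}
The weights are non-negative, measurable, and locally bounded. They are weight-balanced (WB): $\sum_ja_{ij}=\sum_ja_{ji}$ and $\sum_jb_{ij}=\sum_jb_{ji}$ for all $i$ and $t$.
\end{ass}
\begin{ass}\label{ass_f}
Each $\nabla f_i$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex with minimizer $x^*$. We put $\kappa=L/\mu$.
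\end{ass}
\begin{ass}\label{ass_h}
The map $h(t,z)$ is locally bounded, measurable in $t$, and non-decreasing in $z$.
\end{ass}

The main examples are the log-scale and uniform quantizers of level $\rho>0$,
\begin{equation}
q_l(z)=\sgn(z)\exp\big(\rho\,[\log|z|/\rho]\big),\qquad q_u(z)=\rho\,[z/\rho],
\end{equation}
where $[s]=\lfloor s+1/2\rfloor$ and $q_l(0)=0$. Note that $|q_l(z)-z|\le(e^{\rho/2}-1)|z|$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of the absolute values of all entries. For $\mb z=(z_1,\dots,z_n)$, let $\bar z=\frac1n\sum_iz_i$ and $(\Pi\mb z)_i=z_i-\bar z$. We use the normalized product $\langle\mb z,\mb z'\rangle=\frac1n\sum_iz_i^\top z_i'$ and its norm, so that $\|\mb z\|^2=|\bar z|^2+\|\Pi\mb z\|^2$. The Laplacian is $(\mc L_A\mb z)_i=\sum_ja_{ij}(z_i-z_j)$. The optimality gap is $E=\|\mb x-\mb 1_n\otimes x^*\|$.

\subsection{Joint Effect of Network Cuts and Quantization}
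A cut is a non-empty proper subset $S$ of the nodes. Its weight is $A(S,t)=\sum_{i\in S,j\notin S}a_{ij}(t)$, which by the WB condition is also the weight in the opposite direction.

\begin{defn}
The pair $(A,h)$ has \emph{persistent slope}, with constants $T>0$ and $0<\gamma\le1$, if for every cut $S$, every $t\ge0$, and all real $v<w$,
\begin{equation}\label{eq_ps}
\int_t^{t+T}A(S,\tau)\,\big(h(\tau,w)-h(\tau,v)\big)\,d\tau\ \ge\ \gamma\,(w-v).
\end{equation}
\end{defn}

For a time-invariant $h$, the condition splits in two. The network must be uniformly connected, meaning that $\int_t^{t+T}A(S,\tau)d\tau$ is bounded away from zero, and the difference quotients of $h$ must be bounded away from zero. Thus $z+z^3$ and $z+\sgn z$ qualify, although neither is sector-bound, while $q_l$ does not.

A time-varying map can satisfy \eqref{eq_ps} even if it is piecewise constant at every instant. For a period $P>0$, define the \emph{swept} quantizers
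\begin{equation}\label{eq_sweep}
h_l(t,z)=e^{-\omega(t)}q_l\big(e^{\omega(t)}z\big),\qquad
h_u(t,z)=q_u\big(z+\omega(t)\big)-\omega(t),
\end{equation}
where $\omega(t)=\rho\,(t/P-\lfloor t/P\rfloor)$. The channel still carries outputs of the fixed quantizer $q_l$ or $q_u$. The sender and the receiver only apply a known gain or offset.

\section{Distributed Optimization over Nonlinear Links: Algorithm and Main Results}\label{sec_alg}
\subsection{Algorithm}
We study the dynamics of \cite{src},
\begin{equation}\label{eq_ct}
\dot{\mb x}=-\mc L_Ah(t,\mb x)-\alpha\mb y,\qquad
\dot{\mb y}=-\mc L_Bh(t,\mb y)+\tfrac{d}{dt}\nabla f(\mb x),
\end{equation}
where $\nabla f(\mb x)_i=\nabla f_i(x_i)$ and $h$ acts entrywise. Its discrete-time version is
\begin{equation}\label{eq_dt}
\mb x^{+}=\mb x-\mc L_Ah(t,\mb x)-\alpha\mb y,\qquad
\mb y^{+}=\mb y-\mc L_Bh(t,\mb y)+\nabla f(\mb x^+)-\nabla f(\mb x).
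\end{equation}
The initial states are arbitrary. The initial trackers satisfy $\sum_iy_i=\sum_i\nabla f_i(x_i)$, for example $y_i=\nabla f_i(x_i)$. This is needed because the difference of the two sums is conserved. The choice $\mb y=\mb0$ of \cite{src} meets this requirement in all the examples of Section~\ref{sec_ex}. Let $\partial$ denote the time derivative for \eqref{eq_ct} and the forward difference for \eqref{eq_dt}. The WB condition gives
\begin{equation}\label{eq_avg}
\partial\bar x=-\alpha\bar y,\qquad \bar y=\frac1n\sum_i\nabla f_i(x_i).
\end{equation}

Since $h$ may jump, put $\hat h(t,z)=[h(t,z^-),h(t,z^+)]$. A solution of \eqref{eq_ct} is a locally absolutely continuous pair that satisfies \eqref{eq_ct} almost everywhere, with $h(t,\mb x)$ and $h(t,\mb y)$ replaced by measurable selections $\eta\in\hat h(t,\mb x)$ and $\zeta\in\hat h(t,\mb y)$. Classical solutions are included. In the variables $(\mb x,\mb y-\nabla f(\mb x))$, this is a differential inclusion whose right side is locally bounded, measurable in time, and upper semicontinuous in the state, with non-empty compact convex values. Such an inclusion has a local solution from every initial point, and solutions continue as long as they stay bounded \cite[\S7]{fil}. Our results hold for every solution.

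\subsection{Proof of Convergence}
For $\eta\in\mathbb R^n$ and a cut $S$, the WB condition gives
\[
\sum_{i\in S}(\mc L_A\eta)_i=\sum_{i\notin S,\,j\in S}a_{ij}\eta_j-\sum_{i\in S,\,j\notin S}a_{ij}\eta_j .
\]
The weights in each sum on the right total $A(S,t)$. Hence
\begin{equation}\label{eq_flux}
A(S,t)\Big(\min_{S}\eta-\max_{S^c}\eta\Big)\le\sum_{i\in S}(\mc L_A\eta)_i\le A(S,t)\big(\max\eta-\min\eta\big).
\end{equation}
We measure disagreement by
\[
D(\mb z)=\sum_{i<j}\|z_i-z_j\|_1,\qquad\text{so that}\qquad\|\Pi\mb z\|_1\le\tfrac2nD(\mb z).
\]
The trackers are driven by $\dot{\mb x}$, which need not be small near consensus when $h$ jumps. The first lemma shows that the decrease of $D$ nevertheless controls the total distance travelled.

\begin{lem}\label{lem_sort}
Let Assumptions~\ref{ass_wb} and~\ref{ass_h} and condition \eqref{eq_ps} hold, and put $\sigma=\gamma/n^2$. Suppose $\dot{\mb z}=-\mc L_A\eta+\mb u$ on $[t_0,t]$, where $t\le t_0+T$, $\eta\in\hat h(\cdot,\mb z)$, and $\mb u$ is integrable. Then
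\begin{equation}\label{eq_sort}
D(\mb z(t))+\frac12\int_{t_0}^t\|\mc L_A\eta\|_1\le(1-\sigma_t)D(\mb z(t_0))+2n\int_{t_0}^t\|\mb u\|_1,
\end{equation}
where $\sigma_t=\sigma$ if $t=t_0+T$ and $\sigma_t=0$ otherwise.
\end{lem}
\begin{proof}
All terms add over coordinates, so let $p=1$. At each time, order the nodes by decreasing $z_i$, breaking ties by decreasing $\eta_i$ and then by index. Let $(k)$ denote the $k$th node. By monotonicity of $h$, the values $\eta_{(k)}$ are also non-increasing. Therefore \eqref{eq_flux} gives
\[
\phi_k:=\sum_{j\le k}(\mc L_A\eta)_{(j)}\ge0,\qquad\phi_0=\phi_n=0.
\]
The order statistics $z_{(k)}$ are absolutely continuous. Two such functions have equal derivatives almost everywhere on the set where they coincide. Thus, almost everywhere,
\begin{equation}\label{eq_order}
\dot z_{(k)}=\phi_{k-1}-\phi_k+u_{(k)},\qquad\|\mc L_A\eta\|_1\le2\phi,\qquad\phi:=\sum_k\phi_k .
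\end{equation}
Since $D=\sum_k(n+1-2k)z_{(k)}$, summation by parts yields
\begin{equation}\label{eq_Ddot}
\dot D\le-2\phi+(n-1)\|\mb u\|_1 .
\end{equation}
This proves \eqref{eq_sort} for $t<t_0+T$.

Now let $t=t_0+T$, and put $g_k=z_{(k)}(t_0)-z_{(k+1)}(t_0)$. We claim that
\begin{equation}\label{eq_gap}
\int_{t_0}^{t}\big(\phi_k+|u_{(k)}|+|u_{(k+1)}|\big)\ge\gamma g_k/3 .
\end{equation}
Assume $g_k>0$, and let $[v,w]$ be the middle third of this gap. Suppose first that $z_{(k)}>w$ and $z_{(k+1)}<v$ throughout the window. Then no node enters $[v,w]$, so the top $k$ nodes form a fixed cut $S$. By \eqref{eq_flux}, $\phi_k\ge A(S,\tau)(h(\tau,w)-h(\tau,v))$, and \eqref{eq_ps} gives \eqref{eq_gap}. Otherwise, $z_{(k)}$ falls by $g_k/3$ or $z_{(k+1)}$ rises by $g_k/3$. By \eqref{eq_order},
\[
\dot z_{(k)}\ge-\phi_k-|u_{(k)}|,\qquad\dot z_{(k+1)}\le\phi_k+|u_{(k+1)}|,
\]
so \eqref{eq_gap} follows from $\gamma\le1$.

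We have $D(\mb z(t_0))=\sum_kk(n-k)g_k\le\frac{n^2}4\sum_kg_k$. Summing \eqref{eq_gap} therefore gives
\[
\int\phi\ge\sigma D(\mb z(t_0))-2\int\|\mb u\|_1 .
\]
Integrate \eqref{eq_Ddot}. Bound one copy of $\int\phi$ by the last inequality and the other by \eqref{eq_order}, and use $n+1\le2n$.
\end{proof}

The second lemma turns a bound on disagreement into a bound on the optimality gap. It applies to both \eqref{eq_ct} and \eqref{eq_dt}.

\begin{lem}\label{lem_close}
Let Assumption~\ref{ass_f} and \eqref{eq_avg} hold. Let $0\le\kappa\theta\le1/4$ and $\nu\ge\alpha\mu$. In discrete time, assume also $\nu\le1$ and $\alpha L\le1/2$. Suppose that a function $U\ge0$, locally absolutely continuous in the continuous case, satisfies
\begin{equation}\label{eq_U}
\|\Pi\mb x\|^2\le U+\theta^2|\bar x|^2,\qquad
\partial U\le\nu\Big(-U+\theta^2|\bar x|^2+\frac{|\bar y|^2}{8L^2}\Big).
\end{equation}
Then, with $C$ depending only on $L,\mu,\alpha,\nu$,
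\[
E(t)\le C\big(E(0)+\sqrt{U(0)}\big)e^{-\alpha\mu t/4}+5\kappa\theta|x^*| .
\]
\end{lem}
\begin{proof}
Let $\Delta=F(\bar x)-F(x^*)$. Strong convexity gives $|\nabla F(\bar x)|^2\ge2\mu\Delta$ and $|\bar x-x^*|^2\le2\Delta/\mu$. By \eqref{eq_avg}, $|\bar y-\nabla F(\bar x)|\le L\|\Pi\mb x\|$. We expand $-\alpha\nabla F(\bar x)^\top\bar y$ by polarization and, in discrete time, add the smoothness term $L\alpha^2|\bar y|^2/2$. This gives
\[
\partial\Delta\le-\alpha\mu\Delta-\frac\alpha4|\bar y|^2+\frac{\alpha L^2}2\|\Pi\mb x\|^2 .
\]
Set $W=\Delta+\alpha L^2U/\nu$. Since $|\bar x|^2\le2|x^*|^2+4\Delta/\mu$ and $6\kappa^2\theta^2\le1/2$,
\[
\partial W\le-\alpha\mu\Delta-\frac{\alpha L^2}2U+\frac32\alpha L^2\theta^2|\bar x|^2
\le-\frac{\alpha\mu}2W+3\alpha L^2\theta^2|x^*|^2 .
\]
Put $R=\kappa\theta|x^*|$, and let $\varepsilon$ stand for any constant multiple of $W(0)e^{-\alpha\mu t/2}$. It follows that
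\[
|\bar x-x^*|^2\le12R^2+\varepsilon,\qquad\theta^2|\bar x|^2\le\tfrac72R^2+\varepsilon .
\]
Also, $|\bar y|^2/L^2\le E^2\le U+\theta^2|\bar x|^2+|\bar x-x^*|^2$. Substitution in \eqref{eq_U} gives $\partial U\le\nu(-\frac78U+6R^2+\varepsilon)$. As $\frac78\nu>\frac12\alpha\mu$, we get $U\le7R^2+\varepsilon$, and hence $E^2\le25R^2+\varepsilon$. Finally, $W(0)\le LE(0)^2/2+\alpha L^2U(0)/\nu$.
\end{proof}

\begin{thm}[Exact convergence]\label{thm_main}
Let Assumptions~\ref{ass_wb}--\ref{ass_h} hold, and let $(A,h)$ and $(B,h)$ have persistent slope with constants $T,\gamma$. Suppose
\begin{equation}\label{eq_alpha}
0<\alpha\le\frac{\gamma}{200\,n^3\,T\sqrt p\,L}.
\end{equation}
Then every solution of \eqref{eq_ct} started at a time $t_0\ge0$ exists for all $t\ge t_0$ and satisfies
\begin{equation}\label{eq_exp}
E(t)+\|\mb y(t)\|\le C\big(E(t_0)+\|\mb y(t_0)\|\big)e^{-\alpha\mu(t-t_0)/4}.
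\end{equation}
The constant $C$ depends only on $n,p,L,\mu,T,\gamma,\alpha$.
\end{thm}
\begin{proof}
The hypotheses are preserved by a forward time shift, so take $t_0=0$. We work on the interval of existence. Put $\ell=\sqrt pL$. Then
\[
\big\|\tfrac d{dt}\nabla f(\mb x)\big\|_1\le\ell\|\dot{\mb x}\|_1,\qquad n\alpha T\ell\le\sigma/200,\qquad\sigma\le1/4 .
\]
Let $t_k=kT$. For $t\in[t_k,t_{k+1}]$, define
\[
V=\int_{t_k}^t\|\mc L_A\eta\|_1,\qquad I=\int_{t_k}^t\|\mb y\|_1,\qquad G=\int_{t_k}^t\|\bar y\|_1 .
\]
Lemma~\ref{lem_sort}, applied to each equation in \eqref{eq_ct}, gives
\begin{align}
D(\mb x(t))+V/2&\le(1-\sigma_t)D(\mb x(t_k))+2n\alpha I,\label{eq_Dx}\\
D(\mb y(t))&\le(1-\sigma_t)D(\mb y(t_k))+2n\ell(V+\alpha I).\label{eq_Dy}
\end{align}
Use $\|\mb y\|_1\le n\|\bar y\|_1+\frac2nD(\mb y)$, and apply \eqref{eq_Dy} at all times in $[t_k,t]$. This yields $I\le nG+\frac{2T}nD(\mb y(t_k))+4T\ell(V+\alpha I)$. Since $4T\ell\alpha\le1/2$,
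\begin{equation}\label{eq_I}
I\le2nG+\frac{4T}nD(\mb y(t_k))+8T\ell V .
\end{equation}
Define $Z=D(\mb x)+D(\mb y)/(8n\ell)$. From \eqref{eq_Dx}--\eqref{eq_I},
\begin{align*}
Z(t)+V/4&\le(1-\sigma_t)Z(t_k)+3n\alpha I\\
&\le(1-\sigma_t+96n\alpha T\ell)Z(t_k)+24n\alpha T\ell\,V+6n^2\alpha G .
\end{align*}
The term in $V$ on the right is at most $V/4$. Therefore
\[
Z(t)\le(1-\sigma_t+\sigma/2)Z(t_k)+6n^2\alpha G .
\]
The factor is $1-\sigma/2$ for a complete window and $1+\sigma/2$ for an incomplete one. Put $\nu=\sigma/(2T)$. Iterating, and using $e^{3\sigma/2}<2$, we obtain
\begin{equation}\label{eq_Z}
Z(t)\le2e^{-\nu t}Z(0)+12n^2\alpha\int_0^te^{-\nu(t-\tau)}\|\bar y(\tau)\|_1\,d\tau .
\end{equation}
Next, $\|\Pi\mb x\|\le2n^{-3/2}Z$ and $\|\bar y\|_1\le\sqrt p\,|\bar y|$. By \eqref{eq_alpha}, $24\sqrt{np}\,\alpha\le\nu/(4L)$. Squaring \eqref{eq_Z} and applying the Cauchy--Schwarz inequality gives
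\[
\|\Pi\mb x(t)\|^2\le U(t):=4Z(0)^2e^{-\nu t}+\frac\nu{8L^2}\int_0^te^{-\nu(t-\tau)}|\bar y(\tau)|^2d\tau .
\]
This $U$ satisfies \eqref{eq_U} with $\theta=0$, and $\nu\ge\alpha\mu$. Moreover, $Z(0)$ is at most a constant times $E(0)+\|\mb y(0)\|$. Lemma~\ref{lem_close} thus proves the bound on $E$. The bound on $\mb y$ follows from $|\bar y|\le LE$ and \eqref{eq_Z}. The solution is bounded, so it exists for all time.
\end{proof}

Persistent slope is necessary even for the simplest costs, whatever the step-size.

\begin{thm}[Converse]\label{thm_conv}
Let Assumptions~\ref{ass_wb} and~\ref{ass_h} hold, and fix $\alpha,\beta>0$ and $C\ge1$. Consider the scalar costs $f_i(x)=\frac12(x-c_i)^2$. Suppose that, for all $\mb c\in\mathbb R^n$ and $t_0\ge0$, some solution of \eqref{eq_ct} with $\mb x(t_0)=\mb c$ and $\mb y(t_0)=\mb0$ satisfies
\begin{equation}\label{eq_ues}
\max_i|x_i(t)-\bar c|\le Ce^{-\beta(t-t_0)}\max_i|c_i-\bar c|\qquad(t\ge t_0).
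\end{equation}
Then $(A,h)$ has persistent slope. In particular, when $A=B$, persistent slope is necessary and sufficient for the uniform exponential estimate \eqref{eq_exp} to hold for all costs satisfying Assumption~\ref{ass_f} and all sufficiently small $\alpha$.
\end{thm}
\begin{proof}
Put $T=\beta^{-1}\log(4C)$. Fix $t_0$, a cut $S$ of size $s$, and $v<w$. Let $g=(w-v)/(4C)$. Choose $\mb c$ constant on $S$ and on $S^c$, larger by $g$ on $S$, with $\bar c=(v+w)/2$. By \eqref{eq_ues}, all states stay in $(v,w)$, and the gap $x_{(s)}-x_{(s+1)}$ first equals $g/2$ at some time $t_1\le t_0+T$. Until then, the top $s$ nodes are those of $S$. In the notation of Lemma~\ref{lem_sort}, \eqref{eq_flux} gives
\[
\int_{t_0}^{t_1}\phi_s\le J:=\int_{t_0}^{t_0+T}A(S,\tau)\big(h(\tau,w)-h(\tau,v)\big)d\tau .
\]
We show that $J$ controls all motion up to $t_1$. For $t\le t_1$, let $V(t)=\int_{t_0}^t\|\mc L_A\eta\|_1$. Here $\dot{\mb y}=-\mc L_B\zeta-\alpha\mb y-\mc L_A\eta$. Applying \eqref{eq_flux} to the sets $\{y_i>0\}$ and $\{y_i\ge0\}$ shows that $\sum_i\sgn(y_i)(\mc L_B\zeta)_i\ge0$. Hence $\|\mb y(t)\|_1\le V(t)$.

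Let $N_k=\sum_{j\le k}\big(x_{(j)}(t_0)-x_{(j)}(t)\big)$. Identity \eqref{eq_order} does not use \eqref{eq_ps}, and it gives
\[
\Big|N_k-\int_{t_0}^t\phi_k\Big|\le\alpha\int_{t_0}^tV .
\]
Partial sums of a non-increasing sequence are concave in $k$. At time $t_0$ they are affine on $[0,s]$ and on $[s,n]$. So $N_k$ is convex on both ranges and attains its maximum at $0$, $s$, or $n$. As $\phi_0=\phi_n=0$, we get $\int_{t_0}^t\phi_k\le J+2\alpha\int_{t_0}^tV$ for every $k$. Therefore
\[
V(t)\le2nJ+4n\alpha\int_{t_0}^tV,
\]
and Gr\"onwall's inequality gives $V(t_1)\le2ne^{4n\alpha T}J$. On the other hand,
\[
g/2\le\|\mb x(t_1)-\mb x(t_0)\|_1\le(1+\alpha T)V(t_1).
\]
Thus \eqref{eq_ps} holds with $\gamma=e^{-4n\alpha T}/\big(16Cn(1+\alpha T)\big)$. For the last assertion, note that \eqref{eq_exp} implies \eqref{eq_ues} for these costs, and use Theorem~\ref{thm_main}.
\end{proof}

\begin{cor}[Quantizers of any level]\label{cor_q}
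Let Assumptions~\ref{ass_wb} and~\ref{ass_f} hold, and let $h$ be either map in \eqref{eq_sweep}, with any $\rho>0$. Suppose that, for each cut, every interval of length $T$ contains a subinterval of length $P$ on which both weights of the cut are at least $a_0>0$. Then Theorem~\ref{thm_main} holds with $\gamma=\min\{1,a_0P\}$. In particular, suppose that both graphs are connected at all times, with positive weights at least $a_0$, and take $P=1/a_0$. Then \eqref{eq_exp} holds under arbitrary switching for
\[
0<\alpha\le a_0/(200\,n^3\sqrt p\,L),
\]
with constants independent of $\rho$.
\end{cor}
\begin{proof}
Both maps satisfy Assumption~\ref{ass_h}. For $z\ne0$, we have $h_l(t,z)=ze^{\rho([\xi]-\xi)}$ with $\xi=\log|z|/\rho+t/P$. Over any interval of length $P$, the quantity $[\xi]-\xi$ is uniformly distributed on $[-\frac12,\frac12]$. The mean of $h_l(\cdot,z)$ over that interval is therefore $c_\rho z$, where $c_\rho=\sinh(\rho/2)/(\rho/2)\ge1$. Likewise, the mean of $h_u(\cdot,z)$ is $z$. The integrand in \eqref{eq_ps} is non-negative, and the given subinterval contributes at least $a_0P(w-v)$.
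\end{proof}

\subsection{Optimality Gap under a Fixed Quantizer}
We return to the setting of \cite{src}, with a time-invariant link and all-time connectivity. For each of $A$ and $B$, let the row sums be at most $d$, and let
\[
\mc E(\mb z):=\langle\mb z,\mc L\mb z\rangle\ge\lambda\|\Pi\mb z\|^2
\]
at all times, where $\lambda>0$. Put $\chi=2d/\lambda$. The WB condition gives $\mc E(\mb z)=\frac1{2n}\sum_{i,j}a_{ij}|z_i-z_j|^2$ for $A$, and similarly for $B$. By Cauchy--Schwarz,
\begin{equation}\label{eq_LE}
\|\mc L\mb z\|^2\le2d\,\mc E(\mb z),
\end{equation}
which also implies $\chi\ge1$.

\begin{thm}\label{thm_gap}
In this setting, let Assumptions~\ref{ass_wb}--\ref{ass_h} hold with $|h(z)-z|\le\delta|z|$. For $q_l$ one can take $\delta=e^{\rho/2}-1$. Let $0<\alpha\le\lambda/(200L\sqrt\chi)$.
\begin{enumerate}
\item[(a)] If $\kappa\delta\le1/20$, every solution of \eqref{eq_ct} satisfies
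\[E(t)\le C_0e^{-\alpha\mu t/4}+25\,\kappa\delta\,|x^*|.\]
\item[(b)] If $d\le1/2$ and $\kappa\delta\sqrt\chi\le1/50$, the iterates \eqref{eq_dt} satisfy
\[E(t)\le C_0e^{-\alpha\mu t/4}+35\,\kappa\delta\sqrt\chi\,|x^*|.\]
\end{enumerate}
The constant $C_0$ depends on the problem and the initial data, but not on $t$.
\end{thm}
\begin{proof}
Put $a=\alpha/\lambda$, so that $a^2L^2\chi\le1/40000$. In each case we verify \eqref{eq_U}.

\emph{(a)} For $z\in\mathbb R^p$, let $\Phi(z)=\sum_{r=1}^p\int_0^{z^r}h$. This function is convex, with subdifferential $\hat h$. Define
\[
\mc V(\mb z)=\frac1n\sum_i\Phi(z_i)-\Phi(\bar z)\ge0 .
\]
The function $\Phi-\frac12|\cdot|^2$ changes by at most $\delta(|\bar z||e|+|e|^2/2)$ between $\bar z$ and $\bar z+e$. Hence $\mc V\ge\frac{1-\delta}2\|\Pi\mb z\|^2-\delta|\bar z|\,\|\Pi\mb z\|$, and so
\begin{equation}\label{eq_Vlow}
\|\Pi\mb z\|^2\le4\mc V(\mb z)+8\delta^2|\bar z|^2 .
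\end{equation}
Suppose $\dot{\mb z}=-\mc L\eta+\mb u$ with $\eta\in\hat h(\mb z)$, and put $Q^2=\mc E(\eta)/\lambda+\delta^2\|\mb z\|^2$. Then
\begin{align*}
\|\Pi\mb z\|&\le\|\Pi\eta\|+\delta\|\mb z\|\le\sqrt2\,Q,\qquad
\mc V\le\langle\eta,\Pi\mb z\rangle\le\sqrt2\,Q^2,\\
\|\eta-\mb1_n\otimes h(\bar z)\|&\le\|\Pi\eta\|+3\delta\|\mb z\|\le\sqrt{10}\,Q .
\end{align*}
The chain rule for $\Phi$ holds almost everywhere with any subgradient, since $\tau\mapsto\Phi(z_i(\tau))-\eta_i(t)^\top z_i(\tau)$ is minimal at $\tau=t$. Thus $\dot{\mc V}=-\mc E(\eta)+\langle\eta-\mb1_n\otimes h(\bar z),\mb u\rangle$, and
\[
\dot{\mc V}/\lambda\le-Q^2/2+\delta^2\|\mb z\|^2+5\|\mb u\|^2/\lambda^2 .
\]
For $\mb x$, the input is $-\alpha\mb y$. For $\mb y$, \eqref{eq_LE} gives $\|\mb u\|\le L\|\dot{\mb x}\|\le L\lambda(\sqrt\chi\,Q_x+a\|\mb y\|)$. Consequently,
\begin{align*}
\dot{\mc V}_x/\lambda&\le-Q_x^2/2+\delta^2(|\bar x|^2+2Q_x^2)+5a^2\|\mb y\|^2,\\
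\dot{\mc V}_y/\lambda&\le-Q_y^2/2+\delta^2\|\mb y\|^2+10L^2(\chi Q_x^2+a^2\|\mb y\|^2).
\end{align*}
Add $48a^2$ times the second line to the first. The coefficient of $\|\mb y\|^2$ is then at most $6a^2$, and $\|\mb y\|^2\le|\bar y|^2+2Q_y^2$. The sum is therefore at most
\[
-\tfrac14(Q_x^2+48a^2Q_y^2)+\delta^2|\bar x|^2+6a^2|\bar y|^2 .
\]
Since $\mc V\le\sqrt2Q^2$, the function $U=4(\mc V_x+48a^2\mc V_y)$ satisfies
\[
\dot U\le\frac\lambda6\big(-U+24\delta^2|\bar x|^2+144a^2|\bar y|^2\big).
\]
With \eqref{eq_Vlow}, this is \eqref{eq_U} for $\nu=\lambda/6$ and $\theta=5\delta$. Lemma~\ref{lem_close} gives the estimate. Its proof also bounds $U$ and $\bar y$, so $\mb y$ is bounded by \eqref{eq_Vlow} and the solution is global.

\emph{(b)} Here $\lambda\le2d\le1$. Consider a step $\mb z^+=\mb z-\mc L\eta+\mb u$ with $\eta=\mb z+\mb r$. By \eqref{eq_LE},
\begin{align*}
\|\Pi(\mb z-\mc L\eta)\|^2&\le\|\Pi\mb z\|^2-\mc E(\eta)+2\|\mb r\|\sqrt{2d\,\mc E(\eta)}\\
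&\le\|\Pi\mb z\|^2-\mc E(\eta)/2+4d\|\mb r\|^2
\le(1-\lambda/4)\|\Pi\mb z\|^2+5d\|\mb r\|^2 .
\end{align*}
The last step uses $\mc E(\eta)\ge\lambda(\|\Pi\mb z\|^2/2-\|\mb r\|^2)$. Young's inequality with parameter $\lambda/8$ now gives
\begin{equation}\label{eq_step}
\partial\|\Pi\mb z\|^2/\lambda\le-\|\Pi\mb z\|^2/8+3\chi\|\mb r\|^2+9\|\mb u\|^2/\lambda^2 .
\end{equation}
We use a variant of the usual change of tracking variable (see, e.g., \cite{alg}). Put $s_i=y_i-\nabla f_i(x_i)+\nabla f_i(\bar x)$, $X=\|\Pi\mb x\|^2$, and $Y=\|\Pi\mb s\|^2$. Then $\mb s^+=\mb s-\mc L_Bh(\mb y)+\mb u$ with $\|\mb u\|\le\alpha L|\bar y|$, and $\|h(\mb y)-\mb s\|\le L\sqrt X+\delta\|\mb y\|$. Applying \eqref{eq_step} to $\mb x$ and $\mb s$,
\begin{equation}\label{eq_XY}
\begin{aligned}
\partial X/\lambda&\le-X/8+3\chi\delta^2(X+|\bar x|^2)+9a^2\|\mb y\|^2,\\
\partial Y/\lambda&\le-Y/8+6\chi(L^2X+\delta^2\|\mb y\|^2)+9a^2L^2\|\mb y\|^2 .
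\end{aligned}
\end{equation}
Let $U=X+320a^2Y$. In the resulting bound on $\partial U/\lambda$, the coefficient of $\|\mb y\|^2$ is at most $10a^2$. Substitute $\|\mb y\|^2\le|\bar y|^2+2Y+2L^2X$. The coefficient of $Y$ becomes at most $-20a^2$, and that of $X$ at most $-\frac18+\frac3{2500}+\frac{1940}{40000}<-\frac1{16}$. Hence
\[
\partial U\le\frac\lambda{16}\big(-U+48\chi\delta^2|\bar x|^2+160a^2|\bar y|^2\big).
\]
Lemma~\ref{lem_close} applies with $\nu=\lambda/16$ and $\theta=7\delta\sqrt\chi$.
\end{proof}

\subsection{Discussions}
\begin{rem}
For continuous, time-invariant, sector-bound links, Assumption~\ref{ass_h} loses nothing. If such a map is not strictly increasing, then $h(v)=h(w)$ for some $v\ne w$. Nodes placed at $v$ and $w$, each at the minimizer of its own quadratic cost and with $\mb y=\mb0$, never move.
\end{rem}

\begin{rem}
A two-valued link suffices if the states have a known range. Let $h(t,z)=M\sgn(z-\xi(t))$, where $\xi$ is a sawtooth of period $P$ sweeping $[-M,M]$. On $[-M,M]$ this map agrees with $h(t,z)+\sgn(z)\max\{|z|-M,0\}$, which is non-decreasing and has mean $z$ over a period. On the networks of Corollary~\ref{cor_q}, estimate \eqref{eq_exp} holds for the latter map with constants independent of $M$. It therefore holds for the two-valued link once $M$ exceeds the resulting bound on the entries of $\mb x$ and $\mb y$.
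\end{rem}

\begin{rem}\label{rem_rand}
Sweeping also helps in discrete time. Fix the network sequence, draw a common $\omega$ uniformly from $[0,\rho)$ independently in each round, and use the link $h_l/c_\rho$. Its error $\mb r$ has conditional mean zero, and $\|\mb r\|\le\delta\|\mb z\|$ with $\delta=e^\rho-1$. In mean square it contributes only $\mathbb E\|\mc L\mb r\|^2\le4d^2\delta^2\|\mb z\|^2$ to a step. So \eqref{eq_XY} holds in expectation with $d\delta^2$ in place of $\delta^2$. All later inequalities, including those in Lemma~\ref{lem_close}, are linear in the quantities being averaged. If $\kappa\delta\sqrt{d\chi}\le1/50$ and $\alpha,d$ are as in Theorem~\ref{thm_gap}(b), we obtain
\[
\limsup_{t\to\infty}\big(\mathbb E\,E(t)^2\big)^{1/2}\le35\,\kappa\delta\sqrt{d\chi}\,|x^*| .
\]
Shortening the sampling period scales $d$, $\lambda$, and $\alpha$ together and leaves $\chi$ fixed. The gap thus tends to zero for every $\rho$.
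\end{rem}

\section{Academic Examples}\label{sec_ex}
The examples below are solved exactly. All have $p=1$, $A=B$, and $\mb y(0)=\mb0$. In the first two, $h=q_l$ and $0<\rho\le1$, so that $\rho/2\le\delta\le\rho$.

\subsection{Stalling Inside a Cell}
Take any network with $n$ even, and let $0<\epsilon\le\rho/3$. Give half of the nodes the cost $\frac L2(x-1+\epsilon)^2$, and start them at $1-\epsilon$. Give the others the cost $\frac{2\mu-L}2(x-1-\epsilon)^2$, and start them at $1+\epsilon$. Assumption~\ref{ass_f} holds, all local gradients vanish, and $q_l(1\pm\epsilon)=1$. The initial point is therefore an equilibrium of \eqref{eq_ct} and \eqref{eq_dt} for every $\alpha$. However,
\[
x^*=1-\epsilon(\kappa-1),\qquad E=\epsilon\sqrt{1+(\kappa-1)^2}\ge\epsilon\kappa/\sqrt2 .
\]
This contradicts \cite[Theorem~2]{src}, even for $\kappa=1$.

If $\rho(\kappa-1)\le3$, the choice $\epsilon=\rho/3$ gives $E\ge\kappa\rho|x^*|/5$. So the gap in Theorem~\ref{thm_gap}(a) is tight up to an absolute constant. If $\rho(\kappa-1)\ge3$, the choice $\epsilon=1/(\kappa-1)$ gives $x^*=0$ and $E\ge1$. A restriction of the form $\kappa\delta=O(1)$ is thus necessary for any bound proportional to $|x^*|$.

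\subsection{Chattering over a Switching Path}
Let $n=6m-2$, $\kappa\ge3$, $\kappa n\rho\le1$, and $0<d\le1/2$. For $1\le j\le2m$, place an anchor node at $c_j=e^{j\rho}$, with cost $\frac{H_j}2(x-c_j)^2$. Take $H_j=L$ for $j\le m$ and $H_j=n\mu/m-L$ for $j>m$. For each $j<2m$, place two nodes with zero cost at
\[
e^{(j+1/2)\rho}\pm\tfrac d4(c_{j+1}-c_j).
\]
They lie between $c_j$ and $c_{j+1}$, on opposite sides of a quantization threshold. Assumption~\ref{ass_f} holds, since $|H_j|\le L$ and $\sum_jH_j=n\mu$.

In each round, join the nodes in increasing order of their values by an undirected path with weights $d/2$. Then $\lambda=d(1-\cos(\pi/n))$ and $\sqrt\chi=1/\sin(\pi/2n)\le n$. Under \eqref{eq_dt}, an anchor receives only its own quantized value and stays fixed. The two nodes of each pair exchange positions. No gradient changes, so $\mb y\equiv\mb0$ for every $\alpha$. The network simply alternates between two paths.

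Let $c_+$ be the mean of the upper $m$ anchors. The lower anchors have mean $e^{-m\rho}c_+$, so
\[
x^*=(1-\vartheta)c_+,\qquad\vartheta=\frac{m\kappa}n\big(1-e^{-m\rho}\big)\in\Big[\frac{\kappa n\rho}{72},\,1\Big].
\]
The upper anchors make up at least a sixth of the nodes. At every iteration, therefore,
\[
E\ge\vartheta c_+/\sqrt6\ge\kappa\rho\sqrt\chi\,|x^*|/180 .
\]
This matches Theorem~\ref{thm_gap}(b). The bound does not depend on $d$, so faster sampling does not recover the network-independent gap of Theorem~\ref{thm_gap}(a).

\subsection{Step-Size on a Directed Cycle}
Let $h(z)=z$ and $f_i=\frac L2x^2$ on a directed cycle with $n\ge5$ nodes and weights $a_0$. Condition \eqref{eq_ps} holds with $\gamma=1$ and $T=1/a_0$. The Laplacian has the eigenvalue $\psi=\lambda(1+\mathrm i\cot(\pi/n))$, where $\lambda=a_0(1-\cos(2\pi/n))$. On this mode, \eqref{eq_ct} has characteristic polynomial $(s+\psi)^2+\alpha Ls$. The roots of any quadratic $s^2+k_1s+k_0$ satisfy
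\[
\operatorname{Re}s_1\operatorname{Re}s_2\,|s_1+\overline{s_2}|^2=\operatorname{Re}k_1\operatorname{Re}(k_1\overline{k_0})-(\operatorname{Im}k_0)^2 .
\]
In our case, the right side equals $\lambda^2\big[(2\lambda+\alpha L)^2-(\alpha L\cot(\pi/n))^2\big]$. One root is thus unstable whenever
\[
\alpha L>\frac{2\lambda}{\cot(\pi/n)-1}\sim\frac{4\pi^3a_0}{n^3}.
\]
A non-zero state of this mode with $\mb y=\mb0$ is not an eigenvector, so it excites both roots. Hence the factor $n^{-3}$ in \eqref{eq_alpha} cannot be improved. For $n\ge10$ the threshold is below $\lambda$, so the range $\alpha L<\lambda$ of \cite[Theorem~2]{src} contains divergent step-sizes.

\section{Conclusions}\label{sec_con}
\subsection{Concluding Remarks}
For monotone links over switching balanced digraphs, persistent slope across every cut characterizes uniform exponential convergence of gradient tracking. A fixed log-scale quantizer lacks this property, and we found its worst-case gap up to absolute constants in both continuous and discrete time. Sweeping the same quantizer gives exact convergence at every quantization level, including over networks that are connected only across time windows.

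\subsection{Future Directions}
Our exactness results concern continuous time, where solutions may slide along quantization thresholds, and sweeping requires a common clock. For the sampled method we prove only the gaps in Theorem~\ref{thm_gap}(b) and Remark~\ref{rem_rand}. The effect of clock offsets remains to be studied. We also do not know whether the factor $\sqrt p$ in \eqref{eq_alpha} is necessary.

\end{document}
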